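# Lower Bounds for Two-Stage Robust Bus Evacuation on Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recoverable robust bus evacuation model of Goerigk, Deghdak and T'Kindt, which is solved by generating scenarios one at a time. We determine how far this approach can be improved when the numbers of collection points, shelters and buses are fixed, only travel times are uncertain, and numbers are encoded in binary.

With one bus, a bounded number of scenarios suffices, and the problem can be solved in polynomial time. With two buses, one shelter and five collection points, every undominated scenario can be indispensable: omitting any one of them lowers the optimal recovery distance from an arbitrarily large value to at most one. With six collection points, deciding whether one schedule modification suffices is NP-complete, and deciding whether a given number of modifications suffices is $\Sigma_2^p$-complete.

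## 1 Introduction

Evacuation plans for bus fleets [Bis11] are prepared before road conditions are known. Recoverable robustness [LLMS09] accounts for this by asking for a plan that can be repaired cheaply in every scenario. Goerigk, Deghdak and T'Kindt [GDT13] apply this concept to bus evacuation, counting the trips that must be added or removed to meet a deadline. Their algorithm adds scenarios to a master problem until no further scenario matters. They prove finite convergence, and they show that one scenario-generation subproblem is NP-hard, even if only travel times are uncertain.

That reduction needs a growing number of buses and shelters. Their Kaiserslautern instance has four collection points, four shelters and three buses, and its master problems never contained more than five scenarios. They ask whether preprocessing can shrink the uncertainty set, and whether one can directly generate scenarios in which the current plan cannot be repaired.

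There are reasons to expect positive answers on small networks. For convex recovery problems in $n$ continuous variables, Helly's theorem reduces a finite scenario set to $n+1$ scenarios [CGS17]. For strictly robust integer programs, $2^n$ scenarios certify infeasibility by Doignon's theorem [Doi73]. Hardness results for higher levels of the polynomial hierarchy, such as [GLW22, GW24, PKGH26], use a growing number of variables. In fixed dimension, the closest result is due to Nguyen and Pak [NP17], who show that integer programming with quantifiers $\exists\forall\exists$ and linear constraints is NP-complete. Thus two-stage robust integer programs of fixed dimension stay within NP if the uncertainty is polyhedral and affects only right-hand sides.

In this work we show that, with two buses, the number of necessary scenarios is unbounded, and the problem is complete for the second level of the hierarchy. The additional level arises because uncertain travel times multiply second-stage variables. Our reductions use the encoding of subset sums by quadratic congruences due to Manders and Adleman [MA78]. What we add is a way to express such conditions with only two deadline constraints, one delay budget and the recovery distance.

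**Contributions and overview.** Let $\Delta^*$ denote the optimal recovery distance. For networks and fleets of fixed size with uncertain travel times only, we obtain the following classification.

| Case | Scenarios needed to decide $\Delta^*\le\Delta$ | Complexity |
|---|---|---|
| one bus | boundedly many | polynomial |
| $\Delta=0$ | boundedly many | polynomial |
| two buses, fixed $\Delta\ge1$ | all undominated ones, in the worst case | NP-complete |
| two buses, $\Delta$ in the input | all undominated ones, in the worst case | $\Sigma_2^p$-complete |

The lower bounds hold with one shelter and at most six collection points. The bound on the number of scenarios is unconditional. The hardness results need binary encoding, since with unary data a network of fixed size can be handled by enumeration.

In Section 2 we recall the model, and in Section 3 we prove the upper bounds. Section 4 treats the number of scenarios, and Section 5 contains the hardness results. In Section 6 we transfer the lower bounds to larger fleets and to the dimensions of the Kaiserslautern instance. Section 7 lists open questions.

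## 2 The Robust Bus Evacuation Problem

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ for the $\ell_1$-norm. There are $S$ collection points with demands $l_i$, $T$ shelters with capacities $u_j$, and $B$ buses that each make at most $R$ trips. A trip from $i$ to $j$ takes time $d_{ij}$.

A *schedule* $x$ gives the number $x_{ijb}\in\mathbb Z_{\ge0}$ of trips of bus $b$ from $i$ to $j$. It is *feasible* for travel times $d$ and an integer deadline $C$ if

$$\sum_{i,j}d_{ij}x_{ijb}\le C,\qquad \sum_{i,j}x_{ijb}\le R\qquad\text{for all } b,$$

and there is an integer vector $0\le z\le x$ of loaded trips with

$$\sum_{j,b}z_{ijb}\ge l_i\quad\text{for all } i,\qquad \sum_{i,b}z_{ijb}\le u_j\quad\text{for all } j.$$

In [GDT13], trips are also indexed by rounds, and schedules are compared by their Hamming distance. This distance is at least the $\ell_1$-distance of the trip counts. Equality is attained by deleting surplus trips and inserting missing ones into free rounds. Hence it suffices to work with trip counts.

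The uncertainty set of [GDT13] consists of the integer vectors $(l,d,B)$ in a box that satisfy

$$\Big(\sum_i l_i\Big)\Big(\sum_{i,j}d_{ij}\Big)\le C^{\exp}STB.\tag{1}$$

We speak of a *delay instance* if $l$ and $B$ are certain, as in Theorem 6 of [GDT13]. The set then has the form

$$\mathcal U=\Big\{d\in\mathbb Z^{S\times T}:\ \underline d\le d\le\overline d,\ \sum_{i,j}(d_{ij}-\underline d_{ij})\le\Gamma\Big\},\tag{2}$$

and every integer budget $\Gamma\ge0$ arises from a suitable $C^{\exp}$.

A *first-stage schedule* is one that is feasible for the nominal scenario $\hat d\in\mathcal U$ and a deadline $C^{\rm nom}$. Let $\mathcal F(d)$ be the set of schedules feasible for $d$ and a second deadline $C^{\rm wc}$. For $\mathcal U'\subseteq\mathcal U$ define

$$\Delta(x,d)=\min_{x'\in\mathcal F(d)}\|x-x'\|,\qquad \Delta^*(\mathcal U')=\min_{x\text{ first-stage}}\ \max_{d\in\mathcal U'}\Delta(x,d),$$

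where a minimum over the empty set is $\infty$. Problem $RP(\mathcal U)$ is to compute $\Delta^*(\mathcal U)$.

Given $x$ and $\Delta$, a *worst-case oracle* returns a scenario with $\Delta(x,d)>\Delta$, or reports that none exists. Algorithm 1 of [GDT13] starts from $\mathcal U'=\emptyset$, solves the master problem $RP(\mathcal U')$, and adds one such scenario per iteration. It can stop only when $\Delta^*(\mathcal U')=\Delta^*(\mathcal U)$.

If $d\le d'$, then $\mathcal F(d')\subseteq\mathcal F(d)$. Hence the *maximal* (undominated) scenarios of $\mathcal U$ always suffice to determine $\Delta^*(\mathcal U)$.

## 3 Tractable Cases

We use Lenstra's theorem [Len83] that integer linear programs with a fixed number of variables can be solved in polynomial time. Let $P$ be the polytope obtained from (2) by dropping integrality.

**Theorem 1.** *Fix $S$, $T$ and $B$. For delay instances, the question whether $\Delta^*(\mathcal U)\le\Delta$ has the following properties.*

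*(a) It is in $\Sigma_2^p$.*

*(b) For fixed $\Delta$, it is in NP, and there is a polynomial-time worst-case oracle.*

*(c) For $\Delta=0$, it is in P, and only the vertices of $P$ are needed as scenarios.*

*Proof.* (a) For given $x$ and $d$, the condition $\Delta(x,d)\le\Delta$ is an integer linear program of fixed dimension. It remains to quantify over $x$ and $d$.

(b) There are constantly many schedules within distance $\Delta$ of $x$. Discard those that violate a constraint other than the deadline. A scenario makes all remaining schedules infeasible if and only if one can choose a bus in each of them whose travel time is at least $C^{\rm wc}+1$. There are constantly many choices, and each gives an integer linear program in $d$. This yields the oracle, and $x$ serves as a certificate.

(c) The polytope $P$ has boundedly many vertices, and they are integral. A fixed schedule meets the deadline throughout $P$ if and only if it does so at the vertices. This gives an integer linear program of fixed dimension. □

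For one bus, a bounded set of scenarios is sufficient for all recovery distances at once.

**Theorem 2.** *Fix $S$ and $T$. For a delay instance with $B=1$, one can compute in polynomial time a set $V\subseteq\mathcal U$, of size bounded in terms of $S$ and $T$, such that*

$$\max_{d\in V}\Delta(x,d)=\max_{d\in\mathcal U}\Delta(x,d)\quad\text{for every schedule }x.$$

*Consequently, $RP(\mathcal U)$ can be solved in polynomial time.*

*Proof.* Fix $x$ and an integer $\Delta\ge0$. Consider all constraints on a recovered schedule $x'$ except the deadline, together with $-y\le x-x'\le y$ and $\sum_{i,j}y_{ij}\le\Delta$. After adding slack variables, they describe a finite set

$$Z=\{\zeta\in\mathbb Z_{\ge0}^\nu:A\zeta=b\},$$

where $A$ depends only on $S$ and $T$. Let $\pi$ be the projection onto the coordinates $x'$. Then $\Delta(x,d)\le\Delta$ if and only if $Z\neq\emptyset$ and

$$\tau(d):=\min_{\zeta\in Z}d\cdot\pi(\zeta)\le C^{\rm wc}.$$

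It suffices to find a nonempty set $V$, independent of $b$, that contains a maximizer of $\tau$ over $\mathcal U$ whenever $Z\neq\emptyset$.

Let $\mathcal G$ be the Graver basis of $A$ [Gra75]. It is a finite set of integer vectors in $\ker A$ such that every integer vector in $\ker A$ is a sum of elements of $\mathcal G$ lying in the same orthant as that vector. The hyperplanes $d\cdot\pi(g)=0$, for $g\in\mathcal G$ with $\pi(g)\neq0$, divide $\mathbb R^{S\times T}$ into finitely many closed full-dimensional cones.

The function $\tau$ is linear on each such cone $\mathcal K$, by a standard argument (see [ST97]). Choose $d^\circ$ in the interior of $\mathcal K$ and a minimizer $\zeta$ for $d^\circ$. For $\zeta'\in Z$, decompose $\zeta'-\zeta$ as above. Each summand $g$ satisfies $\zeta+g\in Z$, so $d^\circ\cdot\pi(g)\ge0$. Thus $d\cdot\pi(g)\ge0$ throughout $\mathcal K$, and $\zeta$ is a minimizer for all $d\in\mathcal K$.

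The maximum of $\tau$ is therefore attained at a vertex $v$ of $\operatorname{conv}(\mathcal U\cap\mathcal K)$ for some $\mathcal K$. The linear objectives uniquely maximized by $v$ over $\mathcal U\cap\mathcal K$ form a nonempty open set. Choose one that also has a unique maximizer over $P\cap\mathcal K$.

By Theorem 1 of [CGST86], every optimum of an integer program in $n$ variables is within $\ell_\infty$-distance $n\delta$ of an optimum of its linear relaxation, where $\delta$ bounds the absolute subdeterminants of the integer constraint matrix. For the polytopes $P\cap\mathcal K$, we can take $\delta$ to depend only on $S$ and $T$. Hence we may let $V$ consist of all scenarios within $\ell_\infty$-distance $ST\delta$ of a vertex of some $P\cap\mathcal K$.

This set has bounded size and can be enumerated in polynomial time. Finally, $RP(V)$ is an integer linear program of fixed dimension. □

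## 4 A Lower Bound on the Number of Scenarios

### 4.1 Instances with Two Buses

Our lower bounds hold for the following restricted instances.

**Definition 3.** *A delay instance is* plain *if it has one shelter and two buses, all travel times are positive, $\hat d=\underline d$, $C^{\rm nom}=C^{\rm wc}=C$, both $R$ and the shelter capacity are at least $\sum_i l_i$, and $\mathcal F(d)\ne\emptyset$ for all $d\in\mathcal U$.*

We drop the shelter index. Any values of $R$ and of the capacity permitted by this definition will do.

A schedule $y$ is *exact* if $y_{i1}+y_{i2}=l_i$ for all $i$. An exact schedule is feasible if and only if it meets the deadline. Every feasible schedule $x$ contains a feasible exact schedule $y\le x$.

Each construction has a collection point $0$ with $l_0=1$, points $i\in[k]$ with $l_i=2n_i$, and possibly one further point. In an exact schedule, call the bus that does not serve point $0$ the *first* bus. The *split* of the schedule is the vector $w$ in

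$$Q=\{w\in\mathbb Z^k:|w_i|\le n_i\text{ for all }i\}$$

for which the first bus makes $n_i+w_i$ trips from point $i$. The second bus then makes $n_i-w_i$ such trips.

**Lemma 4.** *Suppose that $x$ contains an exact schedule with split $w$, and let $x'\in\mathcal F(d)$. Then $\mathcal F(d)$ contains an exact schedule whose split $w'$ satisfies*

$$\min\{\|w-w'\|,\|w+w'\|\}\le\|x-x'\|.$$

*Proof.* Let $y\le x$ be the given exact schedule. We define $y'$ separately for each point $i$. If $y_{ib}\le x'_{ib}$ for both buses, keep these entries. Otherwise, choose $b$ with $y_{ib}>x'_{ib}$, set $y'_{ib}=x'_{ib}$, and give the remaining $l_i-x'_{ib}$ trips to the other bus.

As $x'$ covers the demand, $y'\le x'$, so $y'$ is feasible. Moreover, $\sum_i|y_{i1}-y'_{i1}|\le\|x-x'\|$. The left-hand side is at least $\|w-w'\|$ if the same bus serves point $0$ in $y$ and $y'$, and at least $\|w+w'\|$ otherwise. □

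### 4.2 Recovery by a Single Modification

The idea is to schedule one bus load on both buses. If one bus is late, it drops this trip. This repair fails when both buses are late, and we arrange that this happens precisely when a prescribed bilinear function is close to zero.

The construction takes the following data:

- integers $1\le m\le k$ and $W\ge2$, with $\mathcal A=\{0,\dots,W-1\}^m$;
- positive integers $n_1,\dots,n_k$ with $n_1=\dots=n_m=n$, and an integer $1\le h\le n$;
- a system $Ew=e$ with nonnegative integer entries, no zero column, and $e\ne0$;
- integers $f_0,\dots,f_k$.

Put

$$\Lambda=\{w\in Q:Ew=e\},\qquad \varphi(a,w)=\sum_{i\in[m]}a_iw_i+\sum_{i\in[k]}f_iw_i-f_0.$$

We say that $a\in\mathcal A$ *blocks* $w\in\Lambda$ if $|\varphi(a,w)|<h$.

**Lemma 5.** *Assume that*

*(H1) for every $a\in\mathcal A$, some $w\in\Lambda$ is not blocked by $a$;*

*(H2) distinct points of $\Lambda\cup(-\Lambda)$ have distance at least $M$;*

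*(H3) $|\varphi(0,w)|+h\le nm(W-1)$ for all $w\in\Lambda$.*

*Then one can construct in polynomial time a plain instance with $k+2$ collection points and $m+1$ uncertain travel times, whose maximal scenarios $d(a)$ correspond bijectively to the vectors $a\in\mathcal A$, such that:*

*(i) For every $w\in\Lambda$ there is a first-stage schedule $x(w)$ with $\Delta(x(w),d)\le1$ for all $d\in\mathcal U$, except possibly the scenarios $d(a)$ for which $a$ blocks $w$.*

*(ii) If every $w\in\Lambda$ is blocked by some $a$, then $\Delta^*(\mathcal U)\ge M$.*

*Proof.* We first aggregate the equations in the usual way. Choose an integer $J>\max_j(e_j+\sum_iE_{ji}n_i)$ and add the rows with weights $1,J,J^2,\dots$. This gives one equation $p\cdot w=p_0$ with positive coefficients and $p_0>0$. On $Q$, each row has a residual of absolute value less than $J$, so the new equation is equivalent to $Ew=e$ there. Set

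$$\Gamma=m(W-1),\qquad \Phi=|f_0|+\sum_{i\in[k]}(|f_i|+W)n_i,$$

$$D=\Phi+h,\qquad H=\Phi+n(D+2\Gamma)+1.$$

Note that $|\varphi|\le\Phi$ on $\mathcal A\times Q$. The collection points are as follows.

| Point | Demand | Travel time |
|---|---|---|
| $0$ | $1$ | $2(Hp_0+f_0)$ |
| $1\le i\le m$ | $2n$ | $Hp_i+f_i+a_i$ |
| $m<i\le k$ | $2n_i$ | $Hp_i+f_i$ |
| $*$ | $2n-1$ | $D+a_*$ |

All travel times are positive. The delays satisfy $a\in\mathcal A$, $0\le a_*\le\Gamma$, and

$$\sigma:=\Gamma-a_*-\sum_{i\in[m]}a_i\ge0.$$

The maximal scenarios are those with $\sigma=0$, and there is exactly one for each $a\in\mathcal A$. The deadline is

$$C=\frac{d_0}{2}+\sum_{i\in[k]}n_i\underline d_i+n(D+\Gamma)-h.$$

Consider an exact schedule with split $w$ in which the first bus makes $n+j$ trips from $*$, where $-n\le j\le n-1$. Write

$$\psi=\sum_{i\in[k]}d_iw_i-\frac{d_0}{2}=H(p\cdot w-p_0)+\varphi(a,w).$$

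The travel times of the first and second bus are

$$L_1=C+h-n\sigma+\psi+jd_*,\qquad L_2=C+h-n\sigma-\psi-(j+1)d_*.\tag{3}$$

If both are at most $C$, then $|\psi|\le n\Gamma+n(D+\Gamma)$, and hence $H|p\cdot w-p_0|<H$. Thus, in every scenario, a feasible exact schedule has its split in $\Lambda$.

Now let $w\in\Lambda$, so that $\psi=\varphi(a,w)$. Since $d_*\ge\Phi+h$, equation (3) gives the following.

- The choice $j=0$ is feasible if and only if $\varphi(a,w)\le n\sigma-h$.
- The choice $j=-1$ is feasible if and only if $\varphi(a,w)\ge h-n\sigma$.
- If $\sigma=0$ and $a$ blocks $w$, no choice is feasible: $L_1>C$ for $j\ge0$, and $L_2>C$ for $j\le-1$.

Because $n\ge h$, one of the first two choices is feasible unless $\sigma=0$ and $a$ blocks $w$. By (H1), every scenario has a feasible schedule, so the instance is plain.

For (i), take an exact schedule with split $w$ and $j=0$, and give the second bus one more trip from $*$. Call the result $x(w)$. Its nominal travel times are $C+h-n\Gamma\pm\varphi(0,w)$, which are at most $C$ by (H3). Deleting one trip from $*$ produces either of the choices $j=0$ and $j=-1$.

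For (ii), let $x$ be any first-stage schedule. It contains an exact schedule with some split $w\in\Lambda$. Choose $a$ that blocks $w$. Every exact schedule in $\mathcal F(d(a))$ has a split $w'\in\Lambda\setminus\{w\}$. Also $w\ne-w'$, since $e\ne0$. By Lemma 4 and (H2), we get $\Delta(x,d(a))\ge M$. □

### 4.3 Indispensable Scenarios

**Theorem 6.** *For all integers $m\ge1$ and $W,M\ge2$, there is a plain instance with $m+4$ collection points, $m+1$ uncertain travel times and $W^m$ maximal scenarios such that*

$$\Delta^*(\mathcal U)\ge M,\qquad\text{but}\qquad \Delta^*(\mathcal U\setminus\{d\})\le1\quad\text{for every maximal scenario }d.$$

*For fixed $m$, all numbers in the instance are polynomially bounded in $W$ and $M$.*

*Proof.* Let $N=W^m$. We apply Lemma 5 with $w=(w_1,\dots,w_m,t,s)$, the bounds

$$n=N,\qquad n_{m+1}=N-1,\qquad n_{m+2}=MN,$$

and the equations

$$w_i=W^{i-1}\quad(i\in[m]),\qquad Mt+s=MN.$$

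Then $\Lambda$ has exactly one point for each $t\in\{0,\dots,N-1\}$. The values of $s$ on $\Lambda$ are distinct positive multiples of $M$, which gives (H2).

Take $h=1$ and $\varphi(a,w)=\sum_{i\in[m]}a_iw_i-t$. Then $a$ blocks $w$ if and only if $t=\sum_ia_iW^{i-1}$. Blocking is therefore a bijection between $\mathcal A$ and $\Lambda$. Condition (H1) holds as $N\ge2$, and (H3) holds as $t+1\le n$.

By (ii), $\Delta^*(\mathcal U)\ge M$. If $d(a)$ is omitted, apply (i) to the point blocked by $a$. □

Thus Algorithm 1 of [GDT13] needs at least $W^m$ iterations on these instances, whichever worst-case oracle is used. Its master problem has value at most one until the last maximal scenario arrives. Moreover, a subset of $\mathcal U$ preserves the optimum if and only if it contains all maximal scenarios, so no rule for deleting scenarios can improve on dominance here.

We illustrate the mechanism with small numbers.

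**Example 7.** Take four collection points with demands $(1,1,3,2)$ and travel times $(100+a_1,100+a_2,10,11)$, where $a_1,a_2\ge0$ and $a_1+a_2\le2$. Let $C=131$.

In a maximal scenario there is no time for redundant trips, and each bus makes one of the two long trips. Describe a schedule by the numbers of trips of lengths $10$ and $11$ on the bus serving point $1$.

| Scenario $(a_1,a_2)$ | Feasible schedules |
|---|---|
| $(0,2)$ | $(3,0)$, $(2,1)$ |
| $(1,1)$ | $(3,0)$, $(0,2)$ |
| $(2,0)$ | $(1,1)$, $(0,2)$ |

Adjacent rows share a schedule. For the first and last rows, let each bus make two trips of length $10$ and one of length $11$. Then one deletion repairs either scenario.

Any choice of feasible schedules for all three rows contains two at distance at least four. Hence each pair of maximal scenarios has optimal value at most one, while $\Delta^*(\mathcal U)\ge2$.

## 5 Hardness on Networks of Fixed Size

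We now turn from scenario generation to arbitrary algorithms.

### 5.1 Encoding Subset Sums

The following lemma is a variant of the encoding in [MA78].

**Lemma 8.** *Given positive integers $c_1,\dots,c_\kappa$ and $N\ge\sum_ic_i$, one can compute in polynomial time positive integers $\beta,\Theta,\rho,G$ with*

$$G=2\rho+1,\qquad G(N+1)\le\beta,\qquad\Theta<\beta,$$

*such that $t\in[N]$ is a subset sum of the $c_i$ if and only if some integer $y$ satisfies*

$$|y-Gt|\le\rho\qquad\text{and}\qquad\beta\mid y(y-\Theta).\tag{4}$$

*For $t\in[N]$, the first condition implies $0<y<\beta$.*

*Proof.* Let $p_i$ be the $i$-th prime, and let $P_i$ be its smallest power that is at least $6\kappa(N+1)$. Set

$$\beta=\prod_iP_i,\qquad\beta_i=\beta/P_i,\qquad\rho=2\sum_i\beta_i,\qquad G=2\rho+1.$$

Then $G\le3\rho\le\beta/(N+1)$, which also gives the last assertion.

Let $\theta_i$ be the smallest multiple of $\beta_i$ that is at least $Gc_i$ and is not divisible by $p_i$. Since $p_i\nmid\beta_i$, we have $0\le\theta_i-Gc_i<2\beta_i$. Writing $\theta(I)$ and $c(I)$ for sums over $I\subseteq[\kappa]$, we get

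$$0\le\theta(I)-Gc(I)\le\rho.\tag{5}$$

Put $\Theta=\theta([\kappa])\le GN+\rho<\beta$.

We have $\Theta\equiv\theta_i\pmod{P_i}$, so $p_i$ cannot divide both $y$ and $y-\Theta$. Hence $\beta\mid y(y-\Theta)$ if and only if $y\equiv0$ or $y\equiv\theta_i\pmod{P_i}$ for each $i$. By the Chinese remainder theorem, the solutions in $\{0,\dots,\beta-1\}$ are exactly the numbers $\theta(I)$. By (5) and $G>2\rho$, the inequality $|\theta(I)-Gt|\le\rho$ holds if and only if $c(I)=t$. □

### 5.2 Constant Recovery Distance

By Theorem 1, we can decide in polynomial time whether no modification is needed. This does not extend to one modification, even though the oracle remains polynomial.

**Theorem 9.** *For every fixed integer $M\ge2$, it is NP-hard to distinguish $\Delta^*(\mathcal U)\le1$ from $\Delta^*(\mathcal U)\ge M$ on plain instances with six collection points and three uncertain travel times. In particular, deciding $\Delta^*(\mathcal U)\le\Delta$ for delay instances with $(S,T,B)=(6,1,2)$ is NP-complete for every fixed $\Delta\ge1$.*

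*Proof.* We reduce from Subset Sum with a target $t\in[N]$, where $N=\sum_ic_i$. Apply Lemma 8 and write

$$q(y)=(Gt+y)(Gt+y-\Theta)=y^2+q_1y+q_0.$$

We have $|q_1|\le2\beta$, and $|q(y)|\le\beta^2$ for $|y|\le\rho$. Thus $t$ is a subset sum if and only if $q(y)=\beta v$ for some integers $y,v$ with $|y|\le\rho$ and $|v|\le\beta$.

Set $h=2M^2\beta^2$, $K=3h$ and $n=13h^2$. We use Lemma 5 with $w=(w_1,w_2,y,v)$, bounds $(n,n,\rho,\beta)$, and the equations

$$w_1+M^2\beta v=K^2+q_1MK+q_0M^2,\qquad w_2+My=K.$$

Note that $M\rho<h$, $M|q_1|\le h$ and $M^2|q_0-\beta v|\le h$. Hence both right-hand sides are positive, and every pair $(y,v)$ within the bounds determines a point of $\Lambda$, with

$$5h^2\le w_1\le13h^2,\qquad2h<w_2<4h.$$

Since $K\equiv My\pmod{w_2}$, we have

$$w_1\equiv M^2\big(q(y)-\beta v\big)\pmod{w_2}.$$

The right-hand side has absolute value at most $h<w_2$. Therefore

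$$w_2\mid w_1\iff q(y)=\beta v.\tag{6}$$

Choose $m=2$, $W=2n+1$, $f_1=f_2=-n$, $f_3=f_4=0$ and $f_0=h$. With $\alpha_i=a_i-n\in\{-n,\dots,n\}$, the vector $a$ blocks $w$ if and only if

$$0<\alpha_1w_1+\alpha_2w_2<2h.$$

This is impossible if $w_2\mid w_1$. Otherwise, $\gcd(w_1,w_2)\le w_2/2<2h$, and Bézout's identity represents the gcd with $|\alpha_1|\le w_2\le n$ and $|\alpha_2|\le w_1\le n$. By (6), some point of $\Lambda$ is never blocked if and only if $t$ is a subset sum.

It remains to check the hypotheses of Lemma 5. For (H1), suppose that $a$ blocks both points with $v=0$ and $y\in\{0,1\}$. Subtraction gives $M|\alpha_2|<2h$, so $|\alpha_2|<h$. At $y=0$ we obtain

$$|\alpha_1|w_1<2h+3h^2\le5h^2\le w_1.$$

Thus $\alpha_1=0$ and $0<3h\alpha_2<2h$, a contradiction.

For (H2), distinct points of $\Lambda$ differ by at least $M$ in $w_1$ or $w_2$, and $w_2>M$ throughout $\Lambda$. For (H3), we have $|\varphi(0,w)|+h\le2n^2+2h\le4n^2=nm(W-1)$.

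Lemma 5 now gives $\Delta^*(\mathcal U)\le1$ if $t$ is a subset sum, and $\Delta^*(\mathcal U)\ge M$ otherwise. Membership in NP follows from Theorem 1(b). □

### 5.3 Arbitrary Recovery Distance and Worst-Case Oracles

We use the problem Subset-Sum-Interval: given positive integers $c_1,\dots,c_\kappa$ and an interval $\{t_-,\dots,t_+\}$ of positive integers, decide whether the interval contains a number that is not a subset sum. This problem is $\Sigma_2^p$-complete [EW13]. We may assume $t_-<t_+$, by doubling all $c_i$, adding an item of size one, and passing to $\{2t_-,\dots,2t_++1\}$.

**Theorem 10.** *Consider delay instances with $(S,T,B)=(6,1,2)$, and let $\Delta$ be part of the input.*

*(a) Deciding whether $\Delta^*(\mathcal U)\le\Delta$ is $\Sigma_2^p$-complete.*

*(b) Given a first-stage schedule $x$, deciding whether some $d\in\mathcal U$ has $\Delta(x,d)>\Delta$ is NP-complete.*

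*Both hardness results hold for plain instances with two uncertain travel times.*

*Proof.* Membership follows as in Theorem 1(a). For hardness, take an instance of Subset-Sum-Interval, and apply Lemma 8 with $N=\max\{\sum_ic_i,t_+\}$.

We first express the failure of (4) by an inequality. Define

$$r(a)=2\beta a(a-\Theta)+a+\beta^2,\qquad g=\beta^2-\rho-1.$$

For $0\le a<\beta$ and $t\in[N]$, say that $a$ *excludes* $t$ if there is no integer $v$ with

$$|2\beta^2v+Gt-r(a)|\le g.\tag{7}$$

This happens if and only if $2\beta a(a-\Theta)+a-Gt$ has distance at most $\rho$ from $2\beta^2\mathbb Z$. As $|a-Gt|<\beta$, this distance exceeds $\beta$ if $\beta\nmid a(a-\Theta)$, and equals $|a-Gt|$ otherwise. Hence $a$ excludes $t$ if and only if $y=a$ satisfies (4).

It follows that $t$ is excluded by some $a$ if and only if it is a subset sum. Each $a$ excludes at most one $t$, and $a=0$ excludes none. Moreover, $|r(a)|\le4\beta^3$, so every solution of (7) has $|v|\le3\beta$.

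We now build the evacuation instance. Define, in this order,

$$\Gamma=\beta-1,\qquad K=13\beta^3,\qquad n=r(-K)+4\beta^3,$$

$$\Delta=4n+12\beta,\qquad M=\Delta+1,\qquad \Phi=n(K+2\Gamma)+6\beta^3+\beta+r(-K),$$

$$H=\Phi+g+n\Gamma+1,\qquad H'=H\big(M(3t_++1)+1\big).$$

Note that $r(-K)>0$. Splits are written as $w=(w_1,w_2,v,t,s)$, and the collection points are as follows.

| Point | Coordinate | Demand | Travel time |
|---|---|---|---|
| $0$ | none | $1$ | $2\big(HM(t_++1)+r(-K)\big)$ |
| $1$ | $w_1$ | $2n$ | $K+a_1$ |
| $2$ | $w_2$ | $2n$ | $H'+a_2$ |
| $3$ | $v$ | $6\beta$ | $2\beta^2$ |
| $4$ | $t$ | $2t_+$ | $HM+G$ |
| $5$ | $s$ | $2M(t_++1-t_-)$ | $H$ |

The delays satisfy $0\le a_1,a_2\le\Gamma$ and $\sigma:=\Gamma-a_1-a_2\ge0$. Let $d(a)$ be the maximal scenario with $a_1=a$ and $a_2=\Gamma-a$. With $n_i=l_i/2$, the deadline is

$$C=\frac{d_0}{2}+\sum_{i\in[5]}n_i\underline d_i+n\Gamma+g.$$

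In an exact schedule, the two buses have travel times $C-g-n\sigma\pm\psi$, where

$$\begin{aligned}\psi={}&H'w_2+H\big(Mt+s-M(t_++1)\big)\\&+\big[(K+a_1)w_1+a_2w_2+2\beta^2v+Gt-r(-K)\big].\end{aligned}$$

The schedule is thus feasible if and only if $|\psi|\le g+n\sigma$.

The term in square brackets has absolute value at most $\Phi$. For a feasible schedule, the first line is therefore a multiple of $H$ with absolute value less than $H$, so it vanishes. Since $|Mt+s-M(t_++1)|\le M(3t_++1)<H'/H$, feasibility in any scenario implies

$$w_2=0,\qquad s=M(t_++1-t).\tag{8}$$

Under (8), the bounds $|t|\le n_4$ and $|s|\le n_5$ are equivalent to $t_-\le t\le t_+$. In particular, $s\ge M$.

As $r$ has integer coefficients, the number

$$\lambda(a)=\frac{r(-K)-r(a)}{K+a}$$

is an integer, and $|\lambda(a)|\le n$. In scenario $d(a)$, and under (8), we have

$$\psi=(K+a)\big(w_1-\lambda(a)\big)+2\beta^2v+Gt-r(a).$$

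Throughout $Q$, we have $|2\beta^2v+Gt-r(a)|+g\le12\beta^3<K$. Hence $|\psi|\le g$ holds if and only if $w_1=\lambda(a)$ and (7) holds.

We conclude that $\mathcal F(d(a))$ contains an exact schedule with coordinate $t$ if and only if $t_-\le t\le t_+$ and $a$ does not exclude $t$. As $t_-<t_+$, every scenario has a feasible schedule, and the instance is plain.

For each $t$ in the interval, let $x(t)$ be an exact schedule in $\mathcal F(d(0))$ with coordinate $t$. It can be computed in polynomial time. It is a first-stage schedule because $\hat d\le d(0)$.

Suppose that $t$ is not a subset sum. Then $x(t)$ can be repaired in every maximal scenario, and hence in every scenario, by changing only $w_1$ and $v$. This takes at most $2(2n+6\beta)=\Delta$ modifications.

Conversely, suppose that a first-stage schedule $x$ contains an exact schedule whose coordinate $t$ is a subset sum. Choose $a$ that excludes $t$. Every exact schedule in $\mathcal F(d(a))$ has a coordinate $t'\ne t$. By (8), its last coordinate $s'$ satisfies $|s-s'|\ge M$ and $s+s'\ge M$. Lemma 4 gives $\Delta(x,d(a))\ge M>\Delta$.

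Every first-stage schedule contains an exact schedule with $t$ in the interval, so (a) follows. For (b), given a Subset Sum target $t$, use the interval $\{t,t+1\}$ and the schedule $x(t)$. □

## 6 Model Extensions

We now consider other dimensions and uncertain demands.

1. **Larger fleets.** Theorems 6, 9 and 10 extend to every fixed $B\ge3$, with one more collection point. Give this point demand $B-2$ and certain travel time $C$, and take $R$ and the shelter capacity to be at least the new total demand. In every feasible schedule, we can designate $B-2$ buses that each make one trip from this point and nothing else. Let $\chi$ denote their vector of trip counts.

   Suppose that bus $b$ is designated in $x$ but not in $x'$, and bus $b'$ in $x'$ but not in $x$. Exchanging $b$ and $b'$ in $x'$ does not increase the distance, since
   $$\|x_{b'}-x'_b\|\le\|x_{b'}-\chi\|+\|\chi-x'_b\|.$$
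   So we may assume that the same buses are designated in both stages. Deleting these buses and the new point leaves feasible schedules of the original instance and does not increase distances. Conversely, every original schedule extends in the obvious way. Thus all values $\Delta^*(\mathcal U')$ are preserved, as are the recovery distances of extended schedules.

2. **The dimensions of the Kaiserslautern instance.** Theorems 9 and 10, and Theorem 6 with $m=2$, also hold for delay instances with $(S,T,B)=(4,4,3)$. The previous extension gives seven collection points and three buses. Identify these seven points with the edges of the path
   $$s_1,t_1,s_2,t_2,s_3,t_3,s_4,t_4$$
   on four collection points $s_i$ and four shelters $t_j$, keeping their travel times. Give all other routes travel time $C+1$. Let each demand or capacity be the sum of the old demands on the incident edges.

   Total demand equals total capacity, so all demand and capacity constraints on loaded trips are tight. Proceeding along the path shows that every edge carries exactly its old demand. The feasible schedules are therefore the same as before.

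3. **Uncertain demands.** With the product constraint (1), a polynomial algorithm for one bus would factor integers, even on a single road. Let $N\ge3$, $k\ge2$ and $S=T=B=1$. Choose $l\in\{2,\dots,k\}$ and $d\in[N]$, with nominal values $(2,1)$, and set $u_1=R=k$, $C^{\exp}=N$ and $C^{\rm nom}=C^{\rm wc}=N-1$.

   The scenarios are the pairs with $ld\le N$, and such a scenario is infeasible exactly when $ld=N$. Hence $RP(\mathcal U)$ is infeasible if and only if $N$ has a divisor in $\{2,\dots,k\}$. Binary search on $k$ finds the smallest prime factor. Unless factoring is polynomial, the algorithmic part of Theorem 2 thus requires certain demands.

## 7 Conclusion and Further Research

In this work we classified robust bus evacuation with uncertain travel times on networks of fixed size. Preprocessing to a bounded number of scenarios is possible for one bus, and for deciding strict robustness. With two buses and one permitted modification, every undominated scenario may be needed, and the problem is NP-complete. Unrepairable scenarios can be generated in polynomial time for a fixed recovery distance. If that distance is part of the input, generating them is NP-hard, and the robust problem is $\Sigma_2^p$-complete.

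Several questions remain. What is the smallest number of collection points for which two buses need unboundedly many scenarios? What is the corresponding classification when only demands are uncertain? Our constructions use very tight deadlines, so how many scenarios are needed, as a function of $\varepsilon$, if the deadline may be exceeded by a factor of $1+\varepsilon$?

## References

[Bis11] D. R. Bish. Planning for a bus-based evacuation. *OR Spectrum*, 33:629–654, 2011.

[CGS17] E. Carrizosa, M. Goerigk, and A. Schöbel. A biobjective approach to recoverable robustness based on location planning. *European Journal of Operational Research*, 261(2):421–435, 2017.

[CGST86] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34(3):251–264, 1986.

[Doi73] J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.

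[EW13] C. E. J. Eggermont and G. J. Woeginger. Motion planning with pulley, rope, and baskets. *Theory of Computing Systems*, 53(4):569–582, 2013.

[GDT13] M. Goerigk, K. Deghdak, and V. T'Kindt. A two-stage robustness approach to evacuation planning with buses. Preprint, October 9, 2013.

[GLW22] M. Goerigk, S. Lendl, and L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022.

[Gra75] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9:207–226, 1975.

[GW24] C. Grüne and L. Wulf. On the complexity of recoverable robust optimization in the polynomial hierarchy. arXiv:2411.18590, 2024.

[Len83] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

[LLMS09] C. Liebchen, M. Lübbecke, R. H. Möhring, and S. Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In *Robust and Online Large-Scale Optimization*, LNCS 5868, pages 1–27. Springer, 2009.

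[MA78] K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences*, 16(2):168–184, 1978.

[NP17] D. Nguyen and I. Pak. The computational complexity of integer programming with alternations. arXiv:1702.08662, 2017.

[PKGH26] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[ST97] B. Sturmfels and R. R. Thomas. Variation of cost functions in integer programming. *Mathematical Programming*, 77:357–387, 1997.
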